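# Single-Sensor State Reconstruction and Output Feedback Stabilization of Parabolic Equations with Nondegenerate Linear Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation and output feedback for semilinear parabolic equations driven by an unobserved noise $(\xi+\sigma X)\,\mathrm dW$, where $\sigma\ne0$ and $W$ is a $Q$-Wiener process with a Hölder continuous, strictly positive definite covariance kernel. Although the noise is infinite-dimensional, one path of one exact scalar measurement almost surely determines the state on the support of the sensor, up to maps that preserve the kernel. The observation interval may be arbitrarily short and the drift may be unknown. For $Q=(-\Delta_{\rm Neu}+\ell^{-2})^{-\alpha}$, $\alpha>d/2$, on a convex polyhedron of dimension $d\ge2$, the only ambiguity comes from the symmetries of the domain. If there are none, the total mass determines the entire state. For these covariances we also prove, by a nonconstructive argument, that a Lipschitz sampled-data feedback with one sensor and finitely many actuators achieves any prescribed mean-square decay rate, up to a residual due to additive noise and measurement errors. Without these perturbations the decay is also almost sure. Reconstruction and stabilization both fail in general when $\sigma=0$.

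## 1 Introduction

This paper asks how many sensors are needed to observe and stabilize a stochastic parabolic equation whose noise cannot be measured. The model is that of Azmi, von der Heydt, and Rodrigues [2], completed by one scalar output:

$$
\mathrm dX+\bigl(-\nu\Delta X+aX+b\cdot\nabla X+f(X)\bigr)\mathrm dt=g(t,x,X)\,\mathrm dW+\sum_{i=1}^Nu_i(t)\mathbf 1_{\mathcal O_i}\,\mathrm dt, \tag{1a}
$$

$$
Y_t=\int_\omega X_t(x)\,\mathrm dx. \tag{1b}
$$

The equation is posed in a bounded convex polyhedral domain $\mathcal O\subset\mathbb R^d$, with homogeneous Dirichlet or Neumann conditions and $\nu>0$. The coefficients $a(t,x)$ and $b(t,x)$ are bounded, and $f\colon\mathbb R\to\mathbb R$ is Lipschitz with $f(0)=0$. The sets $\mathcal O_i$ carry the actuators, and $\omega\subset\mathcal O$ carries the sensor. Our main concern is the coefficient $g=\xi(x)+\sigma X$ with $\sigma\neq0$. The guiding covariance is

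$$
Q=(-\Delta_{\rm Neu}+\ell^{-2})^{-\alpha},\qquad \ell>0,\quad \alpha>d/2,\quad d\ge2. \tag{2}
$$

In [2], equation (1a) is stabilized by a feedback that reads one average of the state per actuator. An observer is also proposed there for additive noise, with a residual error. For multiplicative noise, [2, Sect. 3.4] points out that the construction requires the observer to be driven by the same $W$ as the plant, which is normally unavailable.

One might expect an error to be unavoidable without $W$, since infinitely many independent Brownian motions drive the state and finitely many numbers are measured. This is correct for additive noise (Proposition 12). We show that it is false for multiplicative noise of any nonzero intensity.

Let $Q$ be given by (2), and suppose that $\omega$ does not overlap its image under any nontrivial symmetry of $\mathcal O$. For every nondegenerate compact interval $I\subset(0,\infty)$, Theorem 6 and Proposition 10 give

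$$
(\mathbf 1_\omega X_t)_{t\in I}\ \text{ is almost surely a Borel function of }\ (Y_t)_{t\in I}. \tag{3}
$$

The function does not depend on $\nu,a,b,f$, the control, or the initial state. On a scalene triangle, for example, one may take $\omega=\mathcal O$, and the total mass determines the whole solution. Theorem 11 treats analytic covariance kernels, with $\xi=0$, no control, and known coefficients. In that case an arbitrarily small sensor without symmetries determines the state on all of $\mathcal O$.

The information is carried by the fluctuations of the output. Take $\xi=0$ and $\sigma=1$, and put $m=\mathbf 1_\omega X$. The quadratic variation of $Y$ has density $\langle Qm,m\rangle$, which is therefore observable. The covariation of this new process with $Y$ has density $2\int(Qm)^2m$, and so on. We prove that the resulting sequence of polynomials determines $m_t$ at almost every time.

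Statement (3) uses exact continuous data. Its consequence for control does not. For the covariance (2) and every $\mu>0$, Theorem 15 provides finitely many actuators of arbitrarily small total measure, a single sensor on their union, and a Lipschitz sampled-data feedback such that

$$
\mathbb E\|X_t\|_{L^2}^2\le Ce^{-2\mu t}\,\mathbb E\|X_0\|_{L^2}^2+C\,\Xi,\qquad t\geq0. \tag{4}
$$

Here $\Xi$ is the squared size of the additive noise and of the measurement errors. The number of actuators in the construction grows with $\mu$, while the number of sensors remains one. We obtain no bound on the sampling rate or on $C$.

**Related work.** Internal stabilization under multiplicative noise goes back to [5, 6]. Finite-dimensional state feedbacks are constructed in [2] and, for a scalar Brownian motion, in [13]. Deterministic observers based on sufficiently many local averages appear in [3, 19]. Versions with additive and multiplicative observation noise are studied in [7] and [9], respectively. To our knowledge, exact reconstruction from finitely many sensors under an unobserved infinite-dimensional noise has not been obtained before.

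The use of the quadratic variation as an additional observation is known in finite-dimensional filtering; see Joannides and LeGland [14] and Crisan, Kouritzin, and Xiong [10]. Yor [22] showed that one real martingale can generate the filtration of a multidimensional Brownian motion. These works are the closest to ours in spirit. In the present setting, infinitely many covariations must be shown to separate the points of a function space. Our proof uses the Hessian formula of the $\Gamma$-calculus [4], a covering argument from embedding theory [21], and the one-step Euler approximation of [12].

**Contributions.**

- We prove exact reconstruction from one sensor, up to maps preserving the covariance kernel, for affine $g$ and every Hölder continuous, strictly positive definite kernel. We identify these maps for (2).
- When only finitely many such maps exist and the sensor breaks them, we derive a nonlinear observability estimate that uses finitely many samples and is uniform over the lower-order terms.
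- We obtain mean-square and almost-sure stabilization at any rate with one sampled sensor, in particular for (2).

**Organization.** Section 2 contains the assumptions and a short-time estimate. Section 3 proves the reconstruction results. Section 4 treats sampled data and stabilization.

## 2 Framework and Short-Time Behavior

### 2.1 Functional setting

Let $H=L^2(\mathcal O)$, with norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$, and write $|\cdot|_1$ for the $L^1$-norm. Let $V$ be $H_0^1(\mathcal O)$ or $H^1(\mathcal O)$, according to the boundary condition. We set $A=-\nu\Delta+1$, $S_t=e^{-tA}$, and $H_s=D(A^{s/2})$, with norm $\|\cdot\|_s$. Then $H_1=V$, and $H_s=H^s(\mathcal O)$ for $0\le s<1/2$.

A function $m\in H$ is identified with the signed measure $m\,\mathrm dx$. Its support is a compact subset of $\overline{\mathcal O}$, and $\theta_*m$ denotes its image under a map $\theta$.

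### 2.2 Probability space and noise

Let $W=\sum_k\varphi_k\beta_k$ be a $Q$-Wiener process on a filtered probability space. Here the $\beta_k$ are independent Brownian motions, $\varphi_k=\sqrt{\lambda_k}e_k$, and $(\lambda_k,e_k)$ are the eigenpairs of $Q$. The kernel of $Q$ is $R(x,x')=\sum_k\varphi_k(x)\varphi_k(x')$. We write $\kappa_x=R(x,\cdot)$ and, for a finite signed measure $\chi$, $R\chi=\int\kappa_x\,\mathrm d\chi(x)$.

**Assumption 1 (Nondegenerate noise).** The kernel $R$ is Hölder continuous on $\overline{\mathcal O}\times\overline{\mathcal O}$, with some exponent $\gamma_0\in(0,1]$. Moreover, $\int R\chi\,\mathrm d\chi>0$ for every nonzero finite signed measure $\chi$ on $\overline{\mathcal O}$.

Assumption 1 is in force throughout. It implies

$$
(R\chi)\,m\ne0\quad\text{whenever }\chi\ne0\text{ is carried by }\operatorname{supp}m, \tag{5}
$$

because the continuous function $R\chi$ cannot vanish identically on $\operatorname{supp}m$.

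**Definition 1.** Two functions $m,m'\in H$ are *congruent* if there is a homeomorphism $\theta\colon\operatorname{supp}m\to\operatorname{supp}m'$ such that $\theta_*m=m'$ and $R(\theta x,\theta x')=R(x,x')$ for all $x,x'\in\operatorname{supp}m$.

The next assumption is used only where stated. It is verified for (2) in Section 3.3.

**Assumption 2 (Finite symmetry).** There is a finite group $\mathcal S$ of Euclidean isometries of $\mathcal O$ such that any congruent $m,m'\in H$ satisfy $m=m'\circ\Theta$ for some $\Theta\in\mathcal S$.

Under Assumption 2, a measurable set $\omega\subset\mathcal O$ is called *asymmetric* if $|\omega\cap\Theta\omega|=0$ for all $\Theta\in\mathcal S\setminus\{\mathrm{id}\}$. Congruent functions that both vanish outside an asymmetric set are equal. If $\mathcal S$ is trivial, every measurable set is asymmetric.

### 2.3 Abstract formulation

We consider

$$
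\mathrm dX+AX\,\mathrm dt=h\,\mathrm dt+(\xi+\sigma X)\,\mathrm dW,\qquad \xi\in H^1(\mathcal O),\quad\sigma\ne0. \tag{6}
$$

The initial state is $H$-valued and $\mathcal F_0$-measurable. The drift $h$ is any progressively measurable process with paths in $L^2_{\rm loc}([0,\infty);H)$. By the variational theory [17] and localization, (6) has a unique solution with paths in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$. Equation (1a) with affine $g$ is the case

$$
h=X-aX-b\cdot\nabla X-f(X)+\sum_iu_i\mathbf 1_{\mathcal O_i}.
$$

Replacing $(W,g)$ by $(\sigma W,g/\sigma)$ preserves both assumptions, so **we take $\sigma=1$ in all proofs**.

Fix $I=[t_0,t_1]$ with $0<t_0<t_1$. Put $s=\gamma_0/4$, and write $\delta_\tau U_t=U_t-U_{t-\tau}$. The reconstruction uses only the following property of the dynamics.

**Definition 2.** A continuous adapted $H$-valued process $(m_t)_{t\in I}$ is *driven by $W$* if the remainder $r_{t,\tau}=\delta_\tau m_t-m_{t-\tau}\,\delta_\tau W_t$ satisfies

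$$
\mathbb E\int_{t_0+\tau}^{t_1}|r_{t,\tau}|_1^2\,\mathrm dt\le C\tau^{1+s},\qquad0<\tau<t_1-t_0. \tag{7}
$$

**Proposition 3.** Let $\psi\in L^\infty(\mathcal O)$, and let $X$ solve (6) with $\sigma=1$ and

$$
\mathbb E\|X_0\|^2+\mathbb E\int_0^{t_1}\|h\|^2\,\mathrm dt+\|\xi\|^2_{H^1}\le B<\infty.
$$

Then $m=\psi(\xi+X)$ is driven by $W$, and $\mathbb E\sup_I\|X_t\|_s^2\le C$. This constant and the one in (7) depend on $(X_0,h,\xi)$ only through $B$.

*Proof.* We have $\sum_k\varphi_k(x)^2\le C$ and $\sum_k|\varphi_k(x)-\varphi_k(x')|^2\le C|x-x'|^{\gamma_0}$. Since $2s<\gamma_0$, the Slobodeckij form of the $H^s$-norm gives

$$
\sum_k\|w\varphi_k\|_s^2\le C\|w\|_{H^s}^2+C\iint\frac{w(x)^2\,\mathrm dx\,\mathrm dx'}{|x-x'|^{d+2s-\gamma_0}}\le C\|w\|^2_{H^1}.
$$

The energy estimate bounds $\mathbb E\int_0^{t_1}\|X\|_V^2\,\mathrm dt$. Hence $G=\xi+X$ satisfies

$$
\mathbb E\int_0^{t_1}\sum_k\|G_t\varphi_k\|_s^2\,\mathrm dt\le C.
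$$

In the mild formula we use $t_0>0$, maximal $L^2$-regularity, and the maximal inequality for stochastic convolutions with a contraction semigroup. This yields

$$
\mathbb E\sup_I\|X_t\|_s^2+\mathbb E\int_I\|X_t\|_{1+s}^2\,\mathrm dt\le C.
$$

Next, $r_{t,\tau}$ is $\psi$ times

$$
(S_\tau-1)X_{t-\tau}+\int_{t-\tau}^tS_{t-u}h_u\,\mathrm du+\int_{t-\tau}^t(S_{t-u}-1)G_u\,\mathrm dW_u+\int_{t-\tau}^t(X_u-X_{t-\tau})\,\mathrm dW_u.
$$

Recall that $\|(S_\tau-1)w\|\le\tau^{p/2}\|w\|_p$ for $0\le p\le2$. The squared norms of the first three terms in $L^2(\mathrm dt\otimes\mathbb P;H)$ are therefore at most $C\tau^{1+s}$, $C\tau^2$, and $C\tau^{1+s}$. The mild formula also gives $\mathbb E\int_{t_0+u}^{t_1}\|\delta_uX_t\|^2\mathrm dt\le Cu$. By the Itô isometry, the fourth term thus contributes at most $C\tau^2$. ∎

## 3 State Reconstruction via Iterated Covariations

### 3.1 Observable functionals

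Let $\mathcal P$ be the linear span of the functionals $m\mapsto\int\Phi\,\mathrm dm^{\otimes n}$, where $n\ge1$ and $\Phi\in C(\overline{\mathcal O}^n)$. These are continuous polynomials on $L^1(\mathcal O)$. The Fréchet derivative of $F\in\mathcal P$ at $m$ is a function $F'(m)\in C(\overline{\mathcal O})$.

We differentiate along the commuting flows $m\mapsto e^{\epsilon w}m$, where $w\in C(\overline{\mathcal O})$:

$$
D^kF(m)[w_1,\dots,w_k]=\partial_{\epsilon_1}\cdots\partial_{\epsilon_k}F\bigl(e^{\sum\epsilon_iw_i}m\bigr)\big|_{\epsilon=0}.
$$

This form is symmetric and multilinear, and $DF(m)[w]=\langle F'(m)m,w\rangle$. Define

$$
\nabla F(m)(x)=DF(m)[\kappa_x],\qquad \Gamma(F,G)=DF[\nabla G]=\bigl\langle Q(F'm),G'm\bigr\rangle\in\mathcal P.
$$

We also write $D^2F(m)[\eta,\zeta]=\langle\mathsf H_F(m,\eta),\zeta\rangle$. The element $\mathsf H_F(m,\eta)\in H$ is a continuous function times $m$, and it depends continuously on $(m,\eta)\in H\times C(\overline{\mathcal O})$.

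Let $F_0(m)=\int m\,\mathrm dx$. Let $F_0,F_1,\dots$ enumerate all functionals obtained from $F_0$ by repeated application of $\Gamma$, and let $\mathcal A$ be their linear span. Each $F_j$ is homogeneous, and degrees add under $\Gamma$.

The output of an indicator sensor need not be a semimartingale. We therefore use the pathwise covariation of Russo and Vallois [20], along $\tau=2^{-n}$:

$$
[U,U']_t=\lim_{\tau=2^{-n}\to0}\frac1\tau\int_{t_0+\tau}^t\delta_\tau U_u\,\delta_\tau U'_u\,\mathrm du.
$$

**Lemma 4.** If $m$ is driven by $W$, then almost surely, for all $i,j$ and all rational $t\in(t_0,t_1)$,

$$
[F_i(m),F_j(m)]_t=\int_{t_0}^t\Gamma(F_i,F_j)(m_u)\,\mathrm du. \tag{8}
$$

*Proof.* By (7) and Gaussian moment bounds, the expectations of

$$
\tau^{-1}\int\bigl(|r_{u,\tau}|_1^2+\|\delta_\tau W_u\|^4\bigr)\mathrm du
$$

are summable over dyadic $\tau$. These quantities therefore tend to zero almost surely.

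For fixed $\zeta,\zeta'\in H$ and an interval $J\subset I$, consider $\tau^{-1}\int_J\langle\zeta,\delta_\tau W_u\rangle\langle\zeta',\delta_\tau W_u\rangle\,\mathrm du$. Its variance is $O(\tau)$, because disjoint increments are independent. It thus converges almost surely to $|J|\langle Q\zeta,\zeta'\rangle$. In the same way, $\tau^{-1}\int\|\delta_\tau W_u\|^2\mathrm du$ stays bounded. Uniform approximation by a countable family of step functions extends the convergence, on one event of full probability, to all continuous $H$-valued paths $\zeta_u,\zeta'_u$.

Finally, Taylor's formula gives, with a path-dependent constant,

$$
\delta_\tau F(m)_u=\bigl\langle F'(m_{u-\tau})m_{u-\tau},\delta_\tau W_u\bigr\rangle+O\bigl(|r_{u,\tau}|_1+\|\delta_\tau W_u\|^2\bigr).
$$

The error terms do not contribute to the covariation, by the Cauchy–Schwarz inequality. ∎

The next lemma identifies enough elements of $\mathcal A$ for our purposes. The case $k=2$ is the Hessian formula of [4].

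**Lemma 5.** If $G,G_1,\dots,G_k\in\mathcal A$, then $m\mapsto D^kG(m)[\nabla G_1(m),\dots,\nabla G_k(m)]$ belongs to $\mathcal A$.

*Proof.* The cases $k=0,1$ hold by definition. Assume the claim for some $k\ge1$. For $F\in\mathcal A$, put $E_k=D^kG[\nabla F,\dots,\nabla F]$.

The derivative of $\nabla F(\cdot)(x)$ in a direction $w$ is $D^2F[\kappa_x,w]$. On the other hand, $\nabla\Gamma(F,F)(x)=2D^2F[\kappa_x,\nabla F]$. Differentiating $E_k$ in the direction $w=\nabla F(m)$ therefore gives

$$
\Gamma(E_k,F)=E_{k+1}+\tfrac k2\,D^kG[\nabla F,\dots,\nabla F,\nabla\Gamma(F,F)].
$$

Hence $E_{k+1}\in\mathcal A$. Polarization in $F$ completes the induction. ∎

### 3.2 Exact reconstruction from one sensor

We allow a general weight $\psi\in L^\infty(\mathcal O)$ and set $Y_t=\langle\psi,X_t\rangle$ and $\omega=\{\psi\ne0\}$. The process

$$
m_t=\psi\,(X_t+\xi/\sigma)
$$

determines $X_t$ on $\omega$. Its total mass is $F_0(m_t)=Y_t+\langle\psi,\xi\rangle/\sigma$.

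**Theorem 6 (Reconstruction).** Let Assumption 1 hold. There is a Borel set $\mathcal R\subset C(I;H)$, depending only on $\sigma^2Q$ and $I$, with the following properties.

1. For every solution of (6), the path $(m_t)_{t\in I}$ belongs to $\mathcal R$ almost surely.
2. If $m,m'\in\mathcal R$ and $F_0(m_t)=F_0(m_t')$ on $I$, then $m_t$ and $m'_t$ are congruent for almost every $t\in I$.
3. Suppose also that Assumption 2 holds and that $\omega$ is asymmetric. Then there is a positively homogeneous Borel map $\mathfrak D\colon C(I)\to C(I;H)$, depending only on $\sigma^2Q$, $I$, and $\omega$, such that every solution of (6) satisfies

$$
\psi\,(X+\xi/\sigma)=\mathfrak D\bigl(Y+\langle\psi,\xi\rangle/\sigma\bigr)\quad\text{on }I,\quad\mathbb P\text{-a.s.}
$$

The proof rests on three lemmas about the sets

$$
\Sigma=\{\kappa_{x_1}+\kappa_{x_2}-\kappa_{x_3}-\kappa_{x_4}:\ x_i\in\overline{\mathcal O}\}\subset C(\overline{\mathcal O}),
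$$

$$
\mathcal G=\{m\in H:\ \text{if }\eta\in\Sigma\text{ and }DF_j(m)[\eta]=0\text{ for all }j,\text{ then }\eta m=0\}.
$$

The set $\Sigma$ is compact and can be covered by $C\epsilon^{-4d/\gamma_0}$ balls of radius $\epsilon\le 1$. The set $\mathcal G$ is a cone. It is Borel, because its complement is the union of the closed sets obtained by requiring $\|\eta m\|\ge1/n$ for some such $\eta$.

The first lemma shows that $\mathcal A$ separates the points of $\mathcal G$ up to congruence.

**Lemma 7.** If $m,m'\in\mathcal G$ and $F(m)=F(m')$ for all $F\in\mathcal A$, then $m$ and $m'$ are congruent.

*Proof.* Let $S=\operatorname{supp}m$, and define the continuous map $w\colon S\to\mathbb R^{\mathbb N}$ by $w(x)=(\nabla F_j(m)(x))_j$. Define $S'$ and $w'$ from $m'$ in the same way.

Suppose that $w(x_1)+w(x_2)=w(x_3)+w(x_4)$ with $x_i\in S$. Put $\chi=\delta_{x_1}+\delta_{x_2}-\delta_{x_3}-\delta_{x_4}$. Then $DF_j(m)[R\chi]=0$ for all $j$, so $(R\chi)m=0$, and (5) gives $\chi=0$. Thus

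$$
w(x)+w(x')\ \text{ determines the unordered pair }\{x,x'\}\subset S. \tag{9}
$$

In particular, $w$ is a homeomorphism onto its image. The same holds for $w'$.

Apply Lemma 5 with $G=F_0$ and with $G=\Gamma(F_0,F_0)=\iint R\,\mathrm dm\,\mathrm dm$. For every polynomial $p$ in finitely many coordinates, the quantities

$$
\int p(w)\,\mathrm dm,\qquad\iint p\bigl(w(x)+w(x')\bigr)R(x,x')\,\mathrm dm(x)\,\mathrm dm(x')
$$

are values at $m$ of elements of $\mathcal A$. They therefore agree with their counterparts for $m'$. By the Stone–Weierstrass theorem, this remains true for every continuous $p$.

The first family gives $w_*m=w'_*m'$. Taking supports yields $w(S)=w'(S')$. Hence $\theta=(w')^{-1}\circ w$ is a homeomorphism with $\theta_*m=m'$.

The second family now shows that the symmetric measure

$$
\bigl(R(x,x')-R(\theta x,\theta x')\bigr)\,\mathrm dm(x)\,\mathrm dm(x')
$$

annihilates every continuous function of $w(x)+w(x')$. By (9) and compactness, these are all the continuous symmetric functions on $S\times S$. The measure therefore vanishes, and by continuity $\theta$ preserves $R$. ∎

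It remains to show that the dynamics stays in $\mathcal G$ at almost every time. The set $\Sigma$ has finitely many parameters, whereas the conditions $DF_j(m)[\eta]=0$ are infinite in number. The second lemma shows that infinitely many of them are independent.

**Lemma 8 (Infinite rank).** Let $m\in H$ and $v=Rm$, and suppose that $v_*|m|$ has no atoms. If $\eta\in C(\overline{\mathcal O})$ and $\eta m\ne0$, then $\{\mathsf H_F(m,\eta):F\in\mathcal A\}$ is infinite-dimensional.

*Proof.* Put $S=\operatorname{supp}m$ and $\tilde\eta=R(\eta m)$. Since $\int\tilde\eta\eta\,\mathrm dm>0$, we have $\tilde\eta m\ne0$.

By Lemma 5, $G_\phi(m)=\int\phi(Rm)\,\mathrm dm$ belongs to $\mathcal A$ for every polynomial $\phi$. Differentiating twice gives $\mathsf H_{G_\phi}(m,\eta)=(\mathcal T\phi)\,m$, where

$$
\mathcal T\phi=\phi'(v)\tilde\eta+\phi(v)\eta+R\bigl(\phi'(v)\eta m\bigr)+\eta R\bigl(\phi'(v)m\bigr)+R\bigl(\phi''(v)\tilde\eta m\bigr). \tag{10}
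$$

Suppose the conclusion fails. Then $\mathcal T$ maps the polynomials, and by density all of $C^2(\mathbb R)$, into a finite-dimensional subspace of $C(S)$. We construct a sequence $(\phi_j)$ for which the first term in (10) is bounded but not relatively compact, while all other terms are relatively compact.

*Choice of levels.* The measure $\Pi=v_*|\tilde\eta m|$ is nonzero and has no atoms. For $L>0$, let

$$
E_L=\Bigl\{c\in\mathbb R:\ \limsup_{\epsilon\to0}\epsilon^{-1}\Pi([c-\epsilon,c+\epsilon])<L\Bigr\}.
$$

There is $L$ with $\Pi(\overline{E_L})>0$. Indeed, by Lebesgue's differentiation theorem, $\bigcup_LE_L$ has full Lebesgue measure. This settles the case in which $\Pi$ has a nonzero absolutely continuous part. If $\Pi$ is singular, then $E_1$ has full Lebesgue measure and is dense.

Choose $\delta>0$ such that $\Pi_0=v_*(\mathbf 1_{\{|\tilde\eta|\ge\delta\}}|\tilde\eta m|)$ still charges $\overline{E_L}$. The distribution function of $\Pi_0$ is continuous, so its level sets are closed and $\Pi_0$-null. It must therefore take infinitely many values on $E_L$.

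Choose $c_j\in E_L$ along which these values are strictly monotone. The open interval between $c_j$ and $c_{j+1}$ has positive $\Pi_0$-measure. It thus contains $v(x_j)$ for some $x_j\in S$ with $|\tilde\eta(x_j)|\ge\delta$.

*Choice of functions.* Take $\epsilon_j>0$ so small that $J_j=[c_j-\epsilon_j,c_j+\epsilon_j]$ contains none of the points $v(x_i)$ and $\Pi(J_j)\le L\epsilon_j$. Choose $\phi_j\in C^2(\mathbb R)$ with $\phi_j(0)=0$ and $0\le\phi_j''\le1/\epsilon_j$, such that $\phi_j'$ equals $0$ to the left of $J_j$ and $1$ to its right.

The measure $\phi_j''(v)\tilde\eta m$ has total variation at most $L$. The other measures to which $R$ is applied in (10) are also bounded, and the $\phi_j$ are $1$-Lipschitz. By the Arzelà–Ascoli theorem, the last four terms of $\mathcal T\phi_j$ are relatively compact in $C(S)$. The sequence $\mathcal T\phi_j$ is bounded in a finite-dimensional space, so it is relatively compact as well. Hence so is $\phi_j'(v)\tilde\eta$.

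For $i<j$, however, $v(x_i)$ lies between $J_i$ and $J_j$. Consequently

$$
|\phi_i'(v(x_i))-\phi_j'(v(x_i))|\,|\tilde\eta(x_i)|\ge\delta,
$$

which is a contradiction. ∎

The third lemma shows that a driven process avoids overdetermined systems of equations.

**Lemma 9.** Let $m$ be driven by $W$. Let $\Sigma'\subset C(\overline{\mathcal O})$ be compact, with $\epsilon$-nets of cardinality at most $C\epsilon^{-p}$ for $\epsilon\le1$. Let $G_1,\dots,G_k\in\mathcal A$, where $k>4p/s$. Then, $\mathrm dt\otimes\mathbb P$-almost everywhere, there is no $\eta\in\Sigma'$ such that

$$
DG_i(m_t)[\eta]=0\ \ (i\le k)\quad\text{and}\quad\mathsf H_{G_1}(m_t,\eta),\dots,\mathsf H_{G_k}(m_t,\eta)\text{ are linearly independent}.
$$

*Proof.* Set

$$
Z(m,\eta)=(DG_i(m)[\eta])_{i\le k},\qquad J(m,\eta)=\det\bigl(\langle Q\mathsf H_{G_i}(m,\eta),\mathsf H_{G_j}(m,\eta)\rangle\bigr)_{i,j\le k}.
$$

By Assumption 1, linear independence is equivalent to $J>0$. It suffices to show that the set

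$$
B_n=\{t>t_0,\ \|m_t\|<n,\ \text{and some }\eta\in\Sigma'\text{ has }Z(m_t,\eta)=0,\ J(m_t,\eta)\ge2/n\}
$$

is null for each $n$. This set is measurable because $\Sigma'$ is compact.

For small $\tau$, put $\epsilon=\tau^{1/2+s/4}$ and fix an $\epsilon$-net of $\Sigma'$ with at most $C\tau^{-p}$ points. Let $C_n$ be a Lipschitz constant of $Z(m,\cdot)$ valid for $\|m\|\le n$. Let $B_{n,\tau}$ be the set on which $t\ge t_0+\tau$, $\|m_{t-\tau}\|\le n$, and some point $\eta$ of the net satisfies

$$
|Z(m_t,\eta)|\le C_n\epsilon,\qquad J(m_{t-\tau},\eta)\ge1/n.
$$

By continuity, every point of $B_n$ lies in $B_{n,\tau}$ for all small $\tau$.

Discard the set on which $|r_{t,\tau}|_1>\epsilon$ or $\|\delta_\tau W_t\|^2>\epsilon$. By (7), its measure is at most $C(\tau^{s/2}+\tau^{1/2-s/4})$. On the rest of $B_{n,\tau}$, Taylor's formula in $L^1$ gives

$$
\Bigl|Z(m_{t-\tau},\eta)+\bigl(\langle\mathsf H_{G_i}(m_{t-\tau},\eta),\delta_\tau W_t\rangle\bigr)_{i\le k}\Bigr|\le C_n'\epsilon.
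$$

Conditionally on $\mathcal F_{t-\tau}$, the vector on the left is Gaussian. When $J(m_{t-\tau},\eta)\ge1/n$, its density is at most $\sqrt n\,\tau^{-k/2}$. Each point of the net therefore contributes at most $C(\epsilon/\sqrt\tau)^k=C\tau^{ks/4}$. Altogether,

$$
(\mathrm dt\otimes\mathbb P)(B_{n,\tau})\le C\bigl(\tau^{s/2}+\tau^{1/2-s/4}+\tau^{ks/4-p}\bigr)\longrightarrow0.
$$

Fatou's lemma shows that $B_n$ is null. ∎

*Proof of Theorem 6.* Let $\mathcal R$ be the set of paths in $C(I;H)$ that satisfy all the identities (8) and lie in $\mathcal G$ at almost every time. It is a Borel cone. We first prove that

$$
\text{every process driven by }W\text{ belongs to }\mathcal R\text{ almost surely.} \tag{11}
$$

Lemma 4 gives (8). Put $v_t=Rm_t$, fix $x\neq x'$, and apply Lemma 9 with $\Sigma'=\{\kappa_x-\kappa_{x'}\}$, $p=0$, $k=1$, and $G_1=F_0$. Since $\mathsf H_{F_0}(m,\eta)=\eta m$, the set

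$$
\{v_t(x)=v_t(x'),\ (\kappa_x-\kappa_{x'})m_t\ne0\}
$$

is $\mathrm dt\otimes\mathbb P$-null. By Fubini's theorem and (5), the pairs $(x,x')\in(\operatorname{supp}m_t)^2$ with $v_t(x)=v_t(x')$ form a Lebesgue null set, $\mathrm dt\otimes\mathbb P$-almost everywhere. Hence $(v_t)_*|m_t|$ has no atoms, almost everywhere.

Now fix $k>16d/(\gamma_0s)$, and apply Lemma 9 with $\Sigma'=\Sigma$ to each of the countably many $k$-tuples from $(F_j)$. Suppose that $m_t\notin\mathcal G$ at a point outside all the exceptional sets. Then some $\eta\in\Sigma$ satisfies $\eta m_t\ne0$ and $DF_j(m_t)[\eta]=0$ for all $j$. Lemma 8 provides a $k$-tuple with independent $\mathsf H_{F_j}(m_t,\eta)$, which contradicts Lemma 9. This proves (11).

Statement 1 follows from (11) and Proposition 3 when $X_0$ and $h$ are square integrable. In general, replace $X_0$ by $X_0\mathbf 1_{\{\|X_0\|\le n\}}$ and switch off $h$ when $\int\|h\|^2\mathrm dt$ reaches $n$. The resulting solution equals $X$ on $[0,t_1]$ with probability tending to one.

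For statement 2, suppose that $F_i(m_t)=F_i(m'_t)$ and $F_j(m_t)=F_j(m'_t)$ on $I$. By (8) and continuity, the same holds for $\Gamma(F_i,F_j)$. By induction, all elements of $\mathcal A$ agree along the two paths, and Lemma 7 applies at almost every time.

For statement 3, let $\mathcal R_\omega$ consist of the paths in $\mathcal R$ that vanish outside $\omega$. By statement 2, asymmetry, and continuity in time, the continuous linear map $m\mapsto F_0(m_\cdot)$ is injective on $\mathcal R_\omega$. By the Lusin–Souslin theorem [15, Thm. 15.1], its image is Borel and its inverse is Borel. Let $\mathfrak D$ be this inverse, extended by zero. It is positively homogeneous because $\mathcal R_\omega$ is a cone. ∎

### 3.3 Satisfiability of Assumptions 1 and 2 in polyhedral domains

**Proposition 10.** The covariance (2) satisfies Assumptions 1 and 2, with $\mathcal S$ the group of Euclidean symmetries of $\mathcal O$.

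*Proof.* Let $p^{\mathcal O}_t$ be the Neumann heat kernel. Then $R=c_\alpha\int_0^\infty t^{\alpha-1}e^{-t/\ell^2}p_t^{\mathcal O}\,\mathrm dt$ with $c_\alpha>0$. On a bounded Lipschitz domain, the Nash estimates give

$$
\|p^{\mathcal O}_t\|_{C^{\gamma_0}(\overline{\mathcal O}^2)}\le C\bigl(1+t^{-(d+\gamma_0)/2}\bigr)
$$

for all small $\gamma_0>0$. Since $\alpha>d/2$, the kernel $R$ is Hölder continuous. If $\int R\chi\,\mathrm d\chi=0$, then $e^{t\Delta_{\rm Neu}}\chi=0$ for all $t>0$, and letting $t\to0$ gives $\chi=0$. This proves Assumption 1.

*Step 1: the singularities of $R$.* Let $\mathsf k(x-x')$ be the same integral formed with the free heat kernel $p_t(x-x')$. This is the Bessel potential kernel. With $\gamma=\alpha-d/2$, it has the form

$$
\mathsf k(y)=A_0(|y|^2)+A_1(|y|^2)\,\varsigma(|y|),
$$

where $A_0,A_1$ are entire and $A_1(0)\ne0$. Here $\varsigma(t)=|t|^{2\gamma}$ if $\gamma\notin\mathbb N$, and $\varsigma(t)=|t|^{2\gamma}\log|t|$ otherwise. Thus $\mathsf k$ is analytic away from $0$, and it is not smooth along any line through $0$.

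Extend $p_t^{\mathcal O}-p_t$ by zero to $t\le0$. The two kernels have the same initial trace, so the extension solves $2\partial_tu=(\Delta_x+\Delta_{x'})u$ in $\mathbb R\times\mathcal O^2$. It is bounded in $L^1(\mathcal O^2)$ uniformly in $t$. Interior estimates give local analyticity bounds in $(x,x')$ that are uniform in $t$. Therefore $R-\mathsf k$ is analytic in $\mathcal O^2$.

Let $y_0$ lie in the relative interior of a facet, and let $\rho$ be the reflection in that facet. The same argument, after even reflection in both variables, shows that

$$
R(x,x')-\mathsf k(x-x')-\mathsf k(x-\rho x')\quad\text{extends analytically near }(y_0,y_0). \tag{12}
$$

*Step 2: a congruence is locally analytic.* Fix $x\in\mathcal O$. The vectors $\nabla_xR(x,y)$, $y\ne x$, span $\mathbb R^d$. Otherwise, by Step 1, some derivative $e\cdot\nabla\mathsf k$ would extend analytically across $0$, and $\mathsf k$ would be smooth along $\mathbb Re$. Hence $\det(\nabla_xR(x,y_j))_{j\le d}$ is a nonzero analytic function on the connected set $(\mathcal O\setminus\{x\})^d$. It vanishes only on a null set.

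Let $\theta$ be a congruence from $m\ne0$ to $m'$, and put $S=\operatorname{supp}m$. Both $|m|$ and $\theta_*|m|=|m'|$ are absolutely continuous. We can therefore choose $x_0,y_1,\dots,y_d\in S\cap\mathcal O$, with images in $\mathcal O$, such that the determinant is nonzero both at $(x_0,y_j)$ and at $(\theta x_0,\theta y_j)$.

We have $R(\theta x,\theta y_j)=R(x,y_j)$, and $\theta$ is continuous. By the inverse function theorem, there is a ball $B\ni x_0$ such that $\theta$ agrees on $S\cap B$ with an analytic diffeomorphism $\Theta$ from $B$ into $\mathcal O$. The set $S\cap B$ has positive measure, and $B^2$ minus its diagonal is connected. Hence $R(\Theta x,\Theta x')=R(x,x')$ on $B^2$.

*Step 3: $\Theta$ is an isometry.* By Step 1, $\mathsf k(\Theta x-\Theta x')-\mathsf k(x-x')$ is smooth on $B^2$. Take $x'=x+te$ with $|e|=1$, and write $|\Theta x-\Theta x'|^2=t^2q(t)$, where $q$ is smooth and positive. Then

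$$
\bigl(A_1(t^2q(t))\,q(t)^\gamma-A_1(t^2)\bigr)\varsigma(t)
$$

is smooth. Since $\varsigma$ is not smooth, the factor in front of it vanishes at $t=0$, so $q(0)=1$. Thus the differential of $\Theta$ is orthogonal throughout $B$, and $\Theta$ extends to a Euclidean isometry.

*Step 4: $\Theta$ preserves $\mathcal O$.* Let $\mathcal O'=\Theta^{-1}\mathcal O$ and $R'(x,x')=R(\Theta x,\Theta x')$. The analytic functions $R-\mathsf k$ and $R'-\mathsf k$ agree on $B^2$, and hence on the convex set $(\mathcal O\cap\mathcal O')^2$.

If $\mathcal O'\not\subset\mathcal O$, then $\mathcal O'$ contains a point $y_0$ in the relative interior of a facet of $\mathcal O$. The function $R'-\mathsf k$ is analytic near $(y_0,y_0)$. By (12) and continuity, $x\mapsto\mathsf k(x-y_0)$ is then smooth along the facet. This is impossible because $d\ge2$. So $\mathcal O'\subset\mathcal O$, and equality follows since these open convex sets have the same volume.

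Finally, for $|m|$-almost every $x$, both $\theta x$ and $\Theta x$ lie in $\mathcal O$. The functions $\kappa_{\theta x}$ and $\kappa_{\Theta x}$ agree on $\Theta(S\cap B)$, and they are analytic on the connected set $\mathcal O\setminus\{\theta x,\Theta x\}$. They therefore coincide, and Assumption 1 gives $\theta x=\Theta x$. Thus $m=m'\circ\Theta$. The symmetry group of a polytope is finite, so Assumption 2 holds. ∎

**Remark 1.** A simpler example, for any $d\ge1$, is $R(x,x')=c(x)c(x')e^{-|x-x'|}$, where $c>0$ is analytic on $\mathbb R^d$ and invariant under no nontrivial isometry. A congruence preserves $c$ and distances, so it is the identity. Here $\mathcal S$ is trivial, and the total mass determines the state on every domain $\mathcal O$.

### 3.4 Application to observer design and data assimilation

When $\omega=\mathcal O$ is asymmetric, the map $\mathfrak D$ with $I=[t-\epsilon,t]$ is a causal observer with zero error. If the noise is analytic in space, a local sensor is enough.

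**Theorem 11 (One small sensor).** Consider (1) with $g=\sigma X$, $\sigma\ne0$, and $u=0$. Let $R$ satisfy Assumption 1 and be real analytic in $\mathcal O^2$. Let $\omega$ be open and nonempty, and suppose that the identity is the only homeomorphism of $\overline\omega$ that preserves $R$. Then $(X_t)_{t\in I}$, on all of $\mathcal O$, is almost surely a Borel function of $(Y_t)_{t\in I}$.

For example, one may take $d\ge2$, $R(x,x')=e^{-|x-x'|^2}$, and for $\omega$ any simplex with distinct edge lengths. In contrast to Theorem 6, the reconstruction now uses the coefficients of the equation.

*Proof.* The analyticity bounds on $R$ show that $\sum_k\varphi_k\beta_k$ converges, on small balls, in a Hilbert space of analytic functions. Thus $W$ has paths in $C([0,\infty);C^2(\mathcal O))$, and each $W_t$ is analytic. We rescale as in [5]. By Itô's formula, $Z=e^{-W}X$ satisfies

$$
\partial_tZ=e^{-W}\mathcal NX,\qquad\mathcal NX=\nu\Delta X-aX-b\cdot\nabla X-f(X)-\tfrac12R(x,x)X. \tag{13}
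$$

In particular, pathwise and locally,

$$
|\partial_tZ-\nu\Delta Z|\le C(|Z|+|\nabla Z|). \tag{14}
$$

By interior regularity, $Z$ belongs to $W^{2,1}_{p,\rm loc}$ for all $p<\infty$ and is continuous. We use space-like unique continuation [1]: if such a solution of (14) vanishes on a ball at an interior time, then it vanishes on $\mathcal O$ at that time.

Take two paths $(X,W)$ and $(X',W')$ with these properties, with $\mathbf 1_\omega X,\mathbf 1_\omega X'\in\mathcal R$, and with the same output on $I$. At each interior time, each of $\mathbf 1_\omega X_t$ and $\mathbf 1_\omega X'_t$ is either zero or has support $\overline\omega$. Statement 2 of Theorem 6 and the hypothesis on $\omega$ give $X=X'$ on $I\times\omega$.

Fix an interior time $t$. If $X_t=0$ on $\omega$, then $X_t=X'_t=0$ on $\mathcal O$. Otherwise, $X=X'\ne0$ on some open cylinder $J\times B$ with $t\in J$. On this cylinder, (13) gives

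$$
\partial_t\log|Z|=\mathcal NX/X=\partial_t\log|Z'|.
$$

So $W-W'$ is independent of time on $J\times B$, and by analyticity on $J\times\mathcal O$. Consequently $X'$ also satisfies (13) on $J$ with the noise $W$. Then $e^{-W}(X-X')$ satisfies (14) and vanishes on $\omega$, which yields $X_t=X'_t$.

The law of $(X,W)|_I$ is carried by a $\sigma$-compact set of such paths. The corresponding pairs $(Y,X)$ form a $\sigma$-compact graph, and a function with such a graph is Borel. ∎

The multiplicative part of the noise is essential, as the following standard computations show.

**Proposition 12 (Additive noise).** Take $\sigma=0$, Neumann conditions, the covariance (2), and $n$ outputs $\langle\psi_i,X_t\rangle$ with arbitrary $\psi_i\in H$.

1. Let $X$ be the stationary solution of $\mathrm dX+AX\,\mathrm dt=\mathrm dW$. Let $a_1\le a_2\le\cdots$ and $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$ and $Q$. Every estimator $\widehat X_t$ based on the outputs at all times satisfies $\mathbb E\|X_t-\widehat X_t\|^2\ge\sum_{j>n}\lambda_j/(2a_j)>0$.
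2. Let $\mathcal O=(0,1)^2$, $b=0$, and $f=0$. There is a constant $a$, depending only on $n$ and $\nu$, for which no feedback of the outputs stabilizes (1a).

*Proof.* In statement 1 the processes are jointly Gaussian and stationary. The best estimator is thus linear and has rank at most $n$ at each time frequency $\vartheta$; see [8, Ch. 9]. The spectral density of $X$ has the decreasing eigenvalues $\lambda_j/(2\pi(\vartheta^2+a_j^2))$. Summing over $j>n$ and integrating in $\vartheta$ gives the bound.

For statement 2, the multiplicities of the Neumann eigenvalues on the square are unbounded. Choose an eigenvalue $\Lambda$ of multiplicity greater than $n$, and take $a<-\nu\Lambda$. Some associated eigenfunction $e$ is orthogonal to all $\psi_i$. If $X$ is a closed-loop solution, then so is $X+e^{-(a+\nu\Lambda)t}e$, with the same outputs and controls. The two cannot both remain bounded. ∎

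## 4 Output Feedback Stabilization

### 4.1 An observability estimate for sampled data

The map $\mathfrak D$ is only Borel, and it needs a continuous record. A minimax argument replaces it by a Lipschitz function of finitely many samples, with an error bound that is uniform over the drift.

**Theorem 13 (Sampled observability).** Let Assumptions 1 and 2 hold, and let $\omega$ be asymmetric. Given $T,M,\epsilon>0$, there are $n\in\mathbb N$ and a positively homogeneous Lipschitz map $\Psi\colon\mathbb R^n\to H$ with the following property. Let $X$ solve (6) with $\xi=0$, and suppose that $\|h_t\|\le M(\|X_t\|_V+\rho)$ for some $\mathcal F_0$-measurable $\rho\ge0$. Then the output (1b) satisfies

$$
\mathbb E\bigl\|\mathbf 1_\omega X_T-\Psi(Y_{T/n},Y_{2T/n},\dots,Y_T)\bigr\|^2\le\epsilon\,\mathbb E\bigl(\|X_0\|^2+\rho^2\bigr). \tag{15}
$$

*Proof.* *Step 1: normalization.* We may assume that the right-hand side is finite and, by a limiting argument, that $\rho>0$. Put $\Lambda^2=\|X_0\|^2+\rho^2$. Divide $X$ and $h$ by $\Lambda$, and pass to the probability measure $\Lambda^2\,\mathrm d\mathbb P/\mathbb E\Lambda^2$. The density is $\mathcal F_0$-measurable, so $W$ remains a $Q$-Wiener process. By homogeneity, it suffices to bound the left-hand side by $\epsilon$ when $\|X_0\|\le1$ and $\rho\le1$.

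*Step 2: a compact convex set of laws.* For these solutions, Itô's formula and the Burkholder–Davis–Gundy and Gronwall inequalities give

$$
\mathbb E\sup_{[0,T]}\|X_t\|^4+\mathbb E\int_0^T\bigl(\|X\|_V^2+\|h\|^2\bigr)\mathrm dt\le C.
$$

Let $I=[T/2,T]$. The laws of $X|_I$ are tight in $C(I;H)$. Indeed, Proposition 3 bounds the high-frequency tails uniformly. Each coordinate in an eigenbasis of $A$ is the sum of a process bounded in $L^2(\Omega;H^1(0,T))$ and a martingale that satisfies Kolmogorov's criterion with fourth moments.

Let $\mathcal M$ be the weakly closed convex hull of the laws of $(\mathbf 1_\omega X,W-W_{T/2})$ on $C(I;H)^2$, over all such solutions and stochastic bases. It is compact by Prokhorov's theorem. Denote the coordinate process by $(m,W)$. The following properties are preserved under mixtures and weak limits:

- The process $m$ vanishes outside $\omega$.
- The bounds $\mathbb E\sup_I\|m_t\|^4\le C$ and (7) hold with fixed constants.
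- For $t<t'$, the increment $W_{t'}-W_t$ is centered Gaussian with covariance $(t'-t)Q$ and is independent of $(m,W)|_{[T/2,t]}$.

Thus $m$ is driven by $W$ under every $P\in\mathcal M$. Put $y=F_0(m_\cdot)$. By (11), $m_T=\mathfrak D(y)_T$ holds $P$-almost surely.

*Step 3: approximation for one law.* Let $\mathcal L$ be the linear space of positively homogeneous, Lipschitz, $H$-valued functions of finitely many values $y_t$, where $t\in I$ and $t/T$ is dyadic. Set

$$
\mathcal J(P,\Psi)=\mathbb E_P\|m_T-\Psi(y)\|^2.
$$

We claim that $\inf_{\Psi\in\mathcal L}\mathcal J(P,\Psi)=0$ for each $P\in\mathcal M$.

Let $\Pi$ be the image of the finite measure $\|y\|_\infty^2\,\mathrm dP$ under $y\mapsto y/\|y\|_\infty$. By homogeneity, $\mathfrak D(\cdot)_T\in L^2(\Pi;H)$. The dyadic coordinates generate the Borel $\sigma$-field of $C(I)$. Hence $\mathfrak D(\cdot)_T$ can be approximated in $L^2(\Pi;H)$ by a bounded Lipschitz function $\Psi_0$ of finitely many of them. Equivalently, $\|y\|_\infty\Psi_0(y/\|y\|_\infty)$ approximates $m_T$ in $L^2(P;H)$.

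Let $|y|_j$ be the maximum of $|y_t|$ over the dyadic times of level $j$. For large $j$, the function $|y|_j\Psi_0(y/|y|_j)$, extended by zero, belongs to $\mathcal L$. It converges to $\|y\|_\infty\Psi_0(y/\|y\|_\infty)$ in $L^2(P;H)$ by dominated convergence. This proves the claim.

*Step 4: minimax.* The function $\mathcal J$ is convex in $\Psi$ and affine in $P$. It is continuous in $P$, because its integrand is continuous with quadratic growth and the fourth moments are bounded. Since $\mathcal M$ is compact and convex, Ky Fan's minimax theorem [11] gives

$$
\inf_{\Psi\in\mathcal L}\max_{P\in\mathcal M}\mathcal J(P,\Psi)=\max_{P\in\mathcal M}\inf_{\Psi\in\mathcal L}\mathcal J(P,\Psi)=0.
$$

This proves (15), with $n$ a power of two. ∎

### 4.2 Actuator construction

We adapt the coercivity estimate used in [2, 16] so that the union of the actuator supports is asymmetric.

**Lemma 14.** Let Assumption 2 hold, and let $\varrho,r>0$. There are disjoint open sets $\mathcal O_1,\dots,\mathcal O_N$ whose union $\omega$ is asymmetric and has measure at most $r$, and there is $\lambda>0$, such that

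$$
\nu\|\nabla w\|^2+2\lambda\|Pw\|^2\ge\varrho\|w\|^2,\qquad w\in H^1(\mathcal O).
$$

Here $P$ is the orthogonal projection onto $\operatorname{span}\{\mathbf 1_{\mathcal O_i}\}$.

*Proof.* The Dirichlet cell of a point with trivial stabilizer gives an open convex fundamental domain for $\mathcal S$ in $\mathcal O$. Divide it, up to a null set, into open convex cells $E$ of diameter at most $\delta$. Put $\vartheta=\min\{1/|\mathcal S|,\,r/|\mathcal O|\}$.

In each cell $E$, choose disjoint open subsets $E_\Theta$, indexed by $\Theta\in\mathcal S$, of measure $\vartheta|E|$. Take the sets $\Theta(E_\Theta)$ as actuator supports. Their union has measure $\vartheta|\mathcal O|$ and meets each orbit of $\mathcal S$ at most once, so it is asymmetric.

The cells $\Theta(E)$ partition $\mathcal O$ up to a null set, and each contains one actuator of relative measure $\vartheta$. Let $\bar w$ and $\hat w$ be the averages of $w$ over such a cell and over its actuator. On the cell, the Cauchy–Schwarz inequality gives $\|w-\hat w\|^2\le\vartheta^{-1}\|w-\bar w\|^2$. The Poincaré inequality for convex sets [18] and summation now yield

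$$
\|w\|^2\le2\vartheta^{-1}\bigl(\delta^2\|\nabla w\|^2+\|Pw\|^2\bigr).
$$

It remains to take $\delta$ small and $\lambda=\varrho/\vartheta$. ∎

### 4.3 Exponential stability: mean-square and almost-sure

We now allow $g=\xi(t,x)+z(X)$, as in [2], where $\xi\in L^\infty(0,\infty;H)$ and $z$ is Lipschitz and close to linear. Given a period $T$ and an integer $n$, the controller receives

$$
\widetilde Y_j=Y_{jT/n}+\varepsilon_j,\qquad j\ge1,
$$

where the errors $\varepsilon_j$ are arbitrary $\mathcal F_{jT/n}$-measurable random variables. It applies $u=0$ on $[0,T)$ and

$$
u(t)=K\bigl(\widetilde Y_{(k-1)n+1},\dots,\widetilde Y_{kn}\bigr),\qquad t\in[kT,(k+1)T),\quad k\ge1. \tag{16}
$$

The closed loop is solved successively on these intervals. We set

$$
\Xi=\|\xi\|^2_{L^\infty(0,\infty;H)}+\sup_j\mathbb E\varepsilon_j^2.
$$

**Theorem 15 (Stabilization with one sensor).** Let Assumptions 1 and 2 hold, let $\sigma\ne0$, and let $\mu,M,r>0$. There exist

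- disjoint open sets $\mathcal O_1,\dots,\mathcal O_N$, whose union $\omega$ has measure at most $r$,
- numbers $T,\epsilon_0,C>0$ and $n\in\mathbb N$,
- a positively homogeneous Lipschitz map $K\colon\mathbb R^n\to\mathbb R^N$,

with the following property. Suppose that $\|a\|_\infty,\|b\|_\infty,\operatorname{Lip}f\le M$ and that $|z(w)-\sigma w|\le\epsilon_0|w|$ for all $w\in\mathbb R$. Then, for every $X_0\in L^2(\Omega,\mathcal F_0;H)$, the solution of (1), (16) satisfies the following.

1. **Mean-square stabilization.** Estimate (4) holds.
2. **Almost-sure decay.** If $\Xi=0$, then $\limsup_{t\to\infty}t^{-1}\log\|X_t\|^2\le-2\mu$ almost surely.

*Proof.* We take $T,\epsilon_0\le1$. Let $U_k=\sum_iu_i\mathbf 1_{\mathcal O_i}$ be the control on $I_k=[kT,(k+1)T]$. Itô's formula and Young's inequality give

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|X\|^2\le-\nu\,\mathbb E\|\nabla X\|^2+C_0\,\mathbb E\|X\|^2+2\,\mathbb E\langle U_k,X\rangle+C_0\Xi,
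$$

where $C_0$ depends only on $M$, $\nu$, and $R$. Choose the actuators and $\lambda$ from Lemma 14, with $\varrho=C_0+2\mu+3$. Then

$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|X\|^2\le-(2\mu+2)\,\mathbb E\|X\|^2+\mathbb E\|U_k+\lambda PX\|^2+C_0\Xi. \tag{17}
$$

Set

$$
x_k=\mathbb E\|X_{kT}\|^2,\qquad d_k=\mathbb E\|U_k+\lambda PX_{kT}\|^2,\qquad v_k=x_k+d_k.
$$

Since $\mathbb E\|U_k\|^2\le Cv_k$, the energy estimate gives, with $C$ independent of $T$ and $K$,

$$
\mathbb E\sup_{I_k}\|X_t\|^2+\mathbb E\int_{I_k}\|X_t\|_V^2\,\mathrm dt\le C(v_k+\Xi). \tag{18}
$$

*Choice of $T$.* The projection $P$ has finite rank, so $\|P(S_t-1)\|_{\mathcal L(H)}\to0$ as $t\to0$. By the mild formula and (18),

$$
\sup_{t\in I_k}\mathbb E\|P(X_t-X_{kT})\|^2\le\beta(T)(v_k+\Xi),\qquad\text{where }\beta(T)\to0\text{ as }T\to0.
$$

Integrating (17) gives

$$
x_{k+1}\le\bigl(e^{-(2\mu+2)T}+CT\beta(T)\bigr)x_k+CT(d_k+\Xi).
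$$

We fix $T$ so small that

$$
x_{k+1}\le e^{-(2\mu+1)T}v_k+C\Xi. \tag{19}
$$

*Choice of $K$.* Let $\Psi$ be given by Theorem 13 for this $T$, for the bound $3M+1$, and for an accuracy $\epsilon$ to be fixed. Define $K$ by

$$
\sum_{i=1}^NK_i(y)\mathbf 1_{\mathcal O_i}=-\lambda P\Psi(y).
$$

Let $\bar X$ solve (1a) on $I_k$ with initial value $X_{kT}$, control $U_k$, and the linear noise coefficient $g=\bar X$. The difference $X-\bar X$ has a Lipschitz lower-order drift and the noise coefficient $(X-\bar X)+\zeta$, where $\|\zeta\|\le\|\xi\|+\epsilon_0\|X\|$. By (18),

$$
\mathbb E\sup_{I_k}\|X-\bar X\|^2\le C(\epsilon_0^2v_k+\Xi).
$$

Theorem 13 applies to $\bar X$ with $\rho=\|U_k\|$. Using $Pw=P(\mathbf 1_\omega w)$ and the Lipschitz continuity of $\Psi$, we obtain

$$
d_{k+1}\le C\epsilon\,v_k+C_\Psi(\epsilon_0^2v_k+\Xi), \tag{20}
$$

where $C$ does not depend on $\Psi$. Choose first $\epsilon$ and then $\epsilon_0$ so that

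$$
C\epsilon+C_\Psi\epsilon_0^2\le e^{-2\mu T}-e^{-(2\mu+1)T}.
$$

Adding (19) and (20) gives $v_{k+1}\le e^{-2\mu T}v_k+C\Xi$. Since $v_0\le(1+\lambda^2)\mathbb E\|X_0\|^2$, iteration and (18) prove (4).

If $\Xi=0$, the same bounds give

$$
\mathbb P\Bigl(\sup_{I_k}\|X_t\|^2>e^{-(2\mu-\delta)kT}\Bigr)\le Ce^{-\delta kT}\,\mathbb E\|X_0\|^2
$$

for every $\delta>0$. Statement 2 follows from the Borel–Cantelli lemma. ∎

## Conclusion

Under nondegenerate linear multiplicative noise, one scalar output determines the state on the support of the sensor, up to the symmetries of the covariance. The noise need not be measured and the drift need not be known. For the covariances (2), one sampled and imperfect sensor suffices for stabilization at any rate. On the unit square, this includes plants for which any prescribed number of sensors is insufficient when $\sigma=0$.

Three questions remain open. The proof of Theorem 13 gives no estimate of the number of samples or of the Lipschitz constant, and it does not provide an algorithm. Exact reconstruction is proved only for affine noise coefficients, and stabilization only for small nonlinear perturbations of them. Finally, we do not know whether Assumption 2 can be removed from Theorem 15, which would extend it to spatially homogeneous noise.
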